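# Sharp Cheeger-type guarantees for doubly non-negative bounds on the edge expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hrga, Siebenhofer and Wiegele (2024) derived a doubly non-negative relaxation of the edge expansion $h$ of a graph and proved that it is never weaker than a basic relaxation. We make this comparison quantitative. The largest ratio between the two bounds on $n$ vertices is of order $n$. The value $\delta$ of their relaxation satisfies $\delta\ge h^2/(4d+h)$, where $d$ is the average degree, while the basic bound satisfies no inequality of this kind.

For the value $\tau$ of the relaxation with triangle inequalities, we prove $h\le\frac2\pi\sqrt{d\tau}+11\tau$. The constant $2/\pi$ is best possible. It remains so after adding all inequalities of the boolean quadric polytope on any fixed number of vertices.

**Keywords:** edge expansion, Cheeger inequality, doubly non-negative relaxation, triangle inequalities, integrality gap

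## 1 Introduction

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge3$ vertices and average degree $d=2|E|/n$, and $k=\lfloor n/2\rfloor$. With $\partial S$ denoting the set of edges leaving $S$, the edge expansion is
$$h=h(G)=\min_{1\le|S|\le k}\frac{|\partial S|}{|S|}.$$

The classical lower bound on $h$ is $\lambda_2/2$, where $\lambda_2$ is the second smallest eigenvalue of the Laplacian $L$. Its quality is controlled by the maximum degree $\Delta$ through Mohar's inequality $h^2\le\lambda_2(2\Delta-\lambda_2)$, valid for $n\geq 4$ [11]. Gupte, Siebenhofer and Wiegele [7] use semidefinite bounds to compute $h$ exactly.

Hrga, Siebenhofer and Wiegele [8] write $h$ as a completely positive program and relax it to a doubly non-negative (DNN) program. We denote its value by $\delta$, and its value with triangle inequalities by $\tau$. Theorem 14 of [8] states that this relaxation, with an extra diagonal constraint, is at least as strong as a basic DNN relaxation, whose value we denote by $\beta$. The size of the improvement is studied there only numerically.

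The closest earlier guarantee is due to Trevisan [20], who proved a Cheeger-type inequality for the Goemans–Linial relaxation of sparsest cut on irregular graphs. In our notation, his proof gives $h\le8\sqrt{2d\tau}$. The work of Arora, Rao and Vazirani [1] gives the incomparable estimate $h=O(\sqrt{\log n})\,\tau$, and a recent preprint [14] shows that this factor is nearly tight for the Goemans–Linial relaxation. A square-root loss is unavoidable in polynomial time under the Small-Set Expansion Hypothesis [16], but that result leaves the constant undetermined.

We prove the following.

* The ratio $\delta/\beta$ always lies in $[1,n]$, with no extra diagonal constraint. For every $n\ge27$ there is a tree with $\delta=h\ge\frac{n-13}6\beta$ (Theorem 3).
* Every graph satisfies
$$\delta\ge\max\Big\{\beta,\frac{h^2}{4d+h}\Big\}\qquad\text{and}\qquad h\le\tfrac54\sqrt{d\delta}+12\delta$$
(Theorem 6). In contrast, $\beta$ can tend to zero while $d\le4$ and $h\ge\frac12$.
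* Our main result is that every graph satisfies
$$h\le\tfrac2\pi\sqrt{d\tau}+11\tau$$
(Theorem 8), and that $2/\pi$ is optimal. No family of boolean quadric inequalities of bounded support lowers it (Theorem 15).
* Without cutting planes, the leading constant is at least $3/\pi$ (Theorem 11). Thus the triangle inequalities strictly improve the worst-case guarantee.

**Outline.** Section 2 describes the relaxations, and Section 3 compares $\delta$ with $\beta$. The guarantees are proved in Section 4 and their tightness is studied in Section 5. Section 6 contains concluding remarks.

**Notation.** We write $e$ for the all-ones vector, $J=ee^\top$, and $Y[U]$ for a principal submatrix. A matrix is DNN if it is positive semidefinite and entrywise non-negative. Norms are Euclidean for vectors and Frobenius for matrices. The symbol $\operatorname{avg}$ denotes the average over $V$ or $V\times V$, and $\bar v=\operatorname{avg}_i v_i$. The cone generated by the matrices $xx^\top$ with $x$ a 0/1 vector is denoted by $\mathcal C$, in any dimension.

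## 2 The DNN relaxations for edge expansion

All relaxations minimize $\langle L,Y\rangle$ over matrices
$$R=\begin{pmatrix}Y&y\\y^\top&\rho\end{pmatrix}$$
of order $n+1$ with $e^\top y=1$. The basic relaxation, with value $\beta$, requires
$$R\in\mathrm{DNN},\qquad\operatorname{diag}(Y)=y,\qquad\tfrac1k\le\rho\le1,\qquad1\le\langle J,Y\rangle\le k.$$
The relaxation (DNN-P) of [8], with value $\delta$, requires $R=Z[\{1,\dots,n,2n+3\}]$ for a DNN matrix $Z$ of order $2n+3$ such that
$$Z_{i,n+i}=0\ \ (1\le i\le n),\qquad\operatorname{tr}(MZM^\top)=0,\qquad M=\begin{pmatrix}e^\top&0&1&0&-k\\e^\top&0&0&-1&-1\\I&I&0&0&-e\end{pmatrix}.$$
We first eliminate $Z$, using the facial reduction of [8, Section 4.1]. See [19] for a related description in the bisection problem.

**Proposition 1.** *A matrix $R$ with $e^\top y=1$ is feasible for (DNN-P) if and only if $R\succeq0$, $\operatorname{diag}(Y)=y$, and for all $i,j\in V$*
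$$0\le Y_{ij}\le y_i,\qquad y_i+y_j-Y_{ij}\le\rho,\tag{1}$$
$$y_i\le(Ye)_i\le ky_i,\tag{2}$$
$$\rho-y_i\le1-(Ye)_i\le k(\rho-y_i),\tag{3}$$
$$\tfrac1k\le\rho\le1,\qquad\langle J,Y\rangle+k\rho\le k+1.\tag{4}$$
*In particular, $\delta\ge\beta$.*

*Proof.* Let the rows of $W$ be the coefficient vectors of the affine functions
$$x_1,\dots,x_n,\quad1-x_1,\dots,1-x_n,\quad k-e^\top x,\quad e^\top x-1,\quad1.$$
The columns of $W$ form a basis of $\ker M$. Hence the matrices $Z\succeq0$ with $\operatorname{tr}(MZM^\top)=0$ are exactly the matrices $WRW^\top$ with $R\succeq0$, and $R$ is then the required submatrix.

The entries of $WRW^\top$ are the pairwise products of these functions, with $x_ix_j$, $x_i$, $1$ replaced by $Y_{ij}$, $y_i$, $\rho$. So $Z_{i,n+i}=0$ says that $Y_{ii}=y_i$, and non-negativity of the off-diagonal entries is (1)–(4). Summing (2) over $i$ gives $1\le\langle J,Y\rangle\le k$, which proves the last claim. ∎

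Let $\tau$ be the value of (DNN-P) with the cutting planes used in [8], namely the triangle inequalities
$$Y_{ij}+Y_{il}-Y_{jl}\le y_i\qquad(i,j,l\in V).\tag{5}$$
For $r\ge3$, let $\tau_r$ be the value with all scaled inequalities of the boolean quadric polytope on at most $r$ vertices, that is, with
$$Y[U]\in\rho\cdot\operatorname{conv}\{xx^\top:x\in\{0,1\}^U\}\qquad(|U|\le r).\tag{6}$$
Then $\beta\le\delta\le\tau\le\tau_r\le h$.

## 3 Comparison to the basic DNN relaxation

The next proposition shows that the basic bound behaves like an eigenvalue bound.

**Proposition 2.** *We have $\beta\ge\lambda_2/2\ge h/n$. If $f\in\mathbb R^V_{\ge0}$ has between $2$ and $k$ non-zero entries, then*
$$\beta\le\frac{f^\top Lf}{\|f\|^2-\max_if_i^2}.\tag{7}$$

*Proof.* Since $L\succeq\lambda_2(I-J/n)$, we have $\beta\ge\lambda_2(1-k/n)\ge\lambda_2/2$; compare [7, Proposition 2.1].

Let $f\perp e$ be sorted increasingly, and put $g_s=f_{s+1}-f_s$. The Cauchy–Schwarz inequality gives
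$$\|f\|^2\le\sum_i(f_i-f_{\lceil n/2\rceil})^2\le k\sum_s\min\{s,n-s\}g_s^2\le\frac kh\sum_s|\partial\{1,\dots,s\}|\,g_s^2\le\frac khf^\top Lf.$$
Hence $\lambda_2\ge h/k\ge2h/n$.

For (7), assume $\|f\|=1$. Let $R$ be the Gram matrix of the vectors $(f_i\sqrt{1-f_i^2},f_i^2)$, $i\in V$, and $(0,1)$. Then $R$ is DNN, $\rho=1$ and $Y_{ii}=y_i=f_i^2$. The support condition gives $1\le\langle J,Y\rangle\le k$, so $R$ is feasible. The curve $s\mapsto(s\sqrt{1-s^2},s^2)$ has speed $(1-s^2)^{-1/2}$, which yields (7). ∎

**Theorem 3.**

1. *Every graph satisfies $\beta\le\delta\le n\beta$.*
2. *For every $n\ge27$ there is a tree on $n$ vertices with $\delta=h\ge\frac{n-13}6\beta$.*
3. *There are graphs with $d\le4$, $h\ge\frac12$ and $\beta=O(n^{-1/3})$ for arbitrarily large $n$.*

*Proof.* Part 1 follows from Propositions 1 and 2 and $\delta\le h$.

For part 2, put $\ell=k-3$. Attach a path with $\ell$ new vertices to the center $c$ of a star on $n-\ell$ vertices. Then $h\le1/\ell$. For a feasible point of (DNN-P), put $D_{ij}=y_i+y_j-2Y_{ij}$. Let $A$ and $B$ be the sums of $D_{ij}$ over the $\ell$ path edges and over the star edges, so the objective value is $A+B$.

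By (1), $D_{ij}\ge|y_i-y_j|$ and $D_{ij}\ge y_i-Y_{ij}$. The latter inequality and (2) give
$$B\ge(n-\ell)y_c-(Ye)_c\ge(n-\ell-k)y_c\ge3y_c.$$
Path vertices satisfy $y_i\le y_c+A$, and leaves of the star satisfy $y_j\le y_c+D_{cj}$. Therefore, as $n\ge27$,
$$1=e^\top y\le ny_c+\ell A+B\le\ell A+(n/3+1)B\le\ell(A+B).$$
So $\delta=h=1/\ell$. Taking the values $1,\dots,\ell$ along the path and $0$ on the star in (7) gives $\beta\le3/(\ell(\ell-3))$. Thus $\delta/\beta\ge(\ell-3)/3\ge(n-13)/6$.

For part 3, let $w\ge2$. Take a star with center $c$ and $w^3$ leaves, and layers $V_1,\dots,V_w$ of $w$ new vertices each. Join consecutive layers completely. Join each vertex of $V_1$ to $w$ leaves, using no leaf twice. There are $2w^3$ edges, so $d\le4$.

Send one unit of flow to $c$ from every other vertex, splitting it evenly at each step towards $c$. No edge carries more than two units. Hence $|\partial S|\ge|S|/2$ whenever $c\notin S$, and $h\ge\frac12$. Taking $f=i$ on $V_i$ and $f=0$ on the star in (7) gives $\beta\le3w/(w^2-3)$. ∎

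## 4 Guarantees in terms of the average degree

As in [20], we combine two kinds of cuts: level sets of functions that are Lipschitz for squared distances, and cuts from random projections. To obtain the sharp constant, we use the first kind to prove that the second kind is almost a bisection.

### 4.1 Rounding tools

For vectors $(v_i)_{i\in V}$, define $\mathcal E(v)=\frac1n\sum_{ij\in E}\|v_i-v_j\|^2$. The Cauchy–Schwarz inequality gives
$$\frac1n\sum_{ij\in E}\|v_i-v_j\|\le\sqrt{d\,\mathcal E(v)/2}.\tag{8}$$
The following lemma is standard.

**Lemma 4.** *For real numbers $f_i$ with median $t$, and for vectors $z_i$,*
$$h\operatorname{avg}_i|f_i-t|\le\frac1n\sum_{ij\in E}|f_i-f_j|,\qquad h\operatorname{avg}_{i,j}\|z_i-z_j\|\le\frac2n\sum_{ij\in E}\|z_i-z_j\|.$$

*Proof.* The sets $\{f>s\}$ for $s>t$ and $\{f<s\}$ for $s<t$ have at most $n/2$ elements. Integrating $h|S|\le|\partial S|$ over these sets gives the first inequality. For the second, apply the first to $f_i=\langle g,z_i\rangle$ with $g$ standard Gaussian, use $\operatorname{avg}|f_i-f_j|\le2\operatorname{avg}|f_i-t|$, and take expectations. ∎

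We use the hyperplane rounding of Goemans and Williamson [6]. For unit vectors $u_i$, let $s_i=\operatorname{sign}\langle g,u_i\rangle$, and define the expected imbalance $b(u)=\mathbb E|\operatorname{avg}_is_i|$. Since $\Pr(s_i\ne s_j)=\arccos\langle u_i,u_j\rangle/\pi$, the second moment gives
$$b(u)^2\le\tfrac2\pi\operatorname{avg}_{i,j}\arcsin\langle u_i,u_j\rangle.\tag{9}$$
The power series of the arcsine has non-negative coefficients, so
$$|\arcsin t-t|\le(\tfrac\pi2-1)t^2\qquad(|t|\le1).\tag{10}$$

**Lemma 5.** *Let $w_i=\sqrt{q_i}\,u_i$ with unit vectors $u_i$, and let $\lambda=\mathcal E(w)$.*

1. *If all $q_i\ge1$, then $h(1-b(u))\le\frac2\pi\sqrt{d\lambda/2}+0.2\lambda$.*
2. *If $\operatorname{avg}q_i=1$ and $|q_i-q_j|\le\|w_i-w_j\|^2$ for all $ij\in E$, then*
$$\|\bar u-\bar w\|\le\operatorname{avg}|q_i-1|\le\frac{2\lambda}h,\qquad h(1-b(u))\le\tfrac2\pi\sqrt{d\lambda/2}+2.2\lambda.$$

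*Proof.* Put $p_i=\min\{q_i,1\}$ and $f_i=p_is_i$. For an edge $ij$, let $p=\min\{p_i,p_j\}$ and $c=\|u_i-u_j\|$. Then
$$\|w_i-w_j\|^2\ge\sqrt{q_iq_j}\,c^2\ge pc^2\ge p^2c^2.$$
Using (10) and $\frac12-\frac1\pi<0.2$, we get
$$\mathbb E|f_i-f_j|=|p_i-p_j|+\tfrac{4p}\pi\arcsin\tfrac c2\le|p_i-p_j|+\tfrac2\pi\|w_i-w_j\|+0.2\|w_i-w_j\|^2.$$
For every real $t$,
$$\operatorname{avg}|f_i-t|\ge\operatorname{avg}|s_i-t|-\operatorname{avg}(1-p_i)\ge1-|\operatorname{avg}s_i|-\operatorname{avg}(1-p_i).$$
Lemma 4 and (8) now give
$$h(1-b(u))\le\tfrac2\pi\sqrt{d\lambda/2}+0.2\lambda+h\operatorname{avg}(1-p_i)+\frac1n\sum_{ij\in E}|p_i-p_j|.\tag{11}$$
In case 1, the last two terms vanish.

In case 2, a median $t$ of the $q_i$ satisfies $|1-t|\le\operatorname{avg}|q_i-t|\le\lambda/h$ by Lemma 4. Hence $\operatorname{avg}|q_i-1|\le2\lambda/h$. Also $\|u_i-w_i\|=|1-\sqrt{q_i}|\le|1-q_i|$. Finally, $\operatorname{avg}(1-p_i)=\frac12\operatorname{avg}|q_i-1|$, so each of the last two terms of (11) is at most $\lambda$. ∎

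### 4.2 The relaxation without cutting planes

For a feasible point of (DNN-P), choose vectors with $\langle v_i,v_j\rangle=nY_{ij}$, and put $\sigma=\|\bar v\|^2$. Then $\mathcal E(v)=\langle L,Y\rangle$, and Proposition 1 gives
$$\operatorname{avg}\|v_i\|^2=1,\qquad0\le\langle v_i,v_j\rangle\le\|v_i\|^2,\qquad\langle v_i,\bar v\rangle\le\tfrac12\|v_i\|^2,\qquad\sigma\le\tfrac12.\tag{12}$$

**Theorem 6.** *Every graph satisfies*
$$\delta\ge\max\Big\{\beta,\frac{h^2}{4d+h}\Big\}\qquad\text{and}\qquad h\le\tfrac54\sqrt{d\delta}+12\delta.$$

*Proof.* We have $\delta\ge\beta$ by Proposition 1. Take the vectors of an optimal point and put $q_i=\|v_i\|^2$. By (12), $|q_i-q_j|\le\|v_i-v_j\|^2$. So a median $t$ of the $q_i$ satisfies $\operatorname{avg}|q_i-t|\le\delta/h$. If $t=0$, then $\delta\ge h$ and we are done. Assume $t>0$.

Let $z_i=c_iv_i$, with $c_i\ge 0$, be the projection of $v_i$ onto the ball of radius $\sqrt t$ around the origin. Put $A=\operatorname{avg}\|z_i\|^2=\operatorname{avg}\min\{q_i,t\}$. From (12) and $2c_ic_j\le c_i^2+c_j^2$ we obtain
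$$\|\bar z\|^2\le\operatorname{avg}_ic_i^2\langle v_i,\bar v\rangle\le A/2.$$
Therefore $\operatorname{avg}\|z_i-z_j\|^2=2A-2\|\bar z\|^2\ge A$. All inner products are non-negative, so $\|z_i-z_j\|\le\sqrt{2t}$ and hence $\operatorname{avg}\|z_i-z_j\|\ge A/\sqrt{2t}$.

The projection does not increase distances. Lemma 4 and (8) thus give $h^2A^2/t\le4d\delta$. Moreover,
$$A^2/t\ge2A-t=1-\operatorname{avg}|q_i-t|\ge1-\delta/h.$$
So $h^2-h\delta\le4d\delta$, which is the first claim.

For the second claim, suppose first that $\sigma\le0.4$. Let $u_i=v_i/\|v_i\|$, assigning to all zero vectors one unit vector orthogonal to every $v_j$. Since $\frac2\pi\arcsin s\le s$ on $[0,1]$, (9) and Lemma 5(2) give $b(u)\le\|\bar u\|\le\sqrt{0.4}+2\delta/h$. Lemma 5(2) then yields
$$(1-\sqrt{0.4})h\le\tfrac{\sqrt2}\pi\sqrt{d\delta}+4.2\delta.$$
This suffices, as $1-\sqrt{0.4}>0.367$ and $\sqrt2/\pi<0.451$.

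Now suppose that $\sigma>0.4$, and put $w_i=(v_i-\bar v)/\sqrt\sigma$. By (12), $\|w_i\|\ge1$ for every $i$. Also $\bar w=0$, $\operatorname{avg}\|w_i\|^2\le1.5$ and $\mathcal E(w)\le2.5\delta$. The vectors $u_i=w_i/\|w_i\|$ satisfy
$$\|\bar u\|\le\operatorname{avg}(\|w_i\|-1)\le\sqrt{1.5}-1<0.225.$$
The inequality $\frac2\pi\arccos s\ge0.878(1-s)$ on $[-1,1]$ from [6], together with (9), gives $b(u)^2\le0.122+0.878\|\bar u\|^2<0.41^2$. By Lemma 5(1),
$$0.59h\le\tfrac{\sqrt5}\pi\sqrt{d\delta}+0.5\delta.$$
This suffices as well, since $\sqrt5/\pi<0.712$. ∎

For the graphs in Theorem 3(3), we obtain $\delta\ge1/66$, although $\beta\to0$.

### 4.3 The relaxation with triangle inequalities

Small average correlation makes a rounded cut almost balanced. Raghavendra and Tan [18] obtain small correlation by conditioning in the Lasserre hierarchy. We show that, when $\tau$ is much smaller than $h$, the triangle inequalities already force it. The linear maps in the next proof are a variant of those in [4, Lemma 2.2], and we choose their weights by a fixed-point argument.

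**Proposition 7.** *Suppose that $\bar w=0$ and $|\langle w_i-w_j,w_l\rangle|\le\|w_i-w_j\|^2$ for all $ij\in E$ and $l\in V$. Then*
$$\|\operatorname{avg}_iw_iw_i^\top\|\le2\mathcal E(w)/h.$$

*Proof.* Put $A_{il}=\langle w_i,w_l\rangle^2$. For a probability vector $\omega$ on $V$, define $z_i=(\sqrt{\omega_l}\langle w_i,w_l\rangle)_{l\in V}$. Then $\bar z=0$, and $\|z_i-z_j\|\le\|w_i-w_j\|^2$ on every edge. Convexity and Lemma 4 give
$$\operatorname{avg}_i\sqrt{(A\omega)_i}=\operatorname{avg}_i\|z_i\|\le\operatorname{avg}_{i,j}\|z_i-z_j\|\le2\mathcal E(w)/h.\tag{13}$$

Fix $\kappa>0$ and let $c_i(\omega)=\sqrt{(A\omega)_i+\kappa^2}$. By Brouwer's theorem, the map $\omega\mapsto c(\omega)/e^\top c(\omega)$ has a fixed point in the simplex. At this point $\omega_l=c_l/(n\bar c)$, so
$$\operatorname{avg}_lA_{il}c_l=\bar c\,(A\omega)_i\le\bar c\,c_i^2.$$
The matrix $A$ is symmetric and non-negative, and $c_l/c_i+c_i/c_l\ge2$. Hence
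$$\|\operatorname{avg}_iw_iw_i^\top\|^2=\operatorname{avg}_{i,l}A_{il}\le\operatorname{avg}_{i,l}A_{il}\frac{c_l}{c_i}\le\bar c^{\,2}.$$
By (13), $\bar c\le2\mathcal E(w)/h+\kappa$. Letting $\kappa\to0$ finishes the proof. ∎

**Theorem 8.** *Every graph satisfies*
$$h\le\frac2\pi\sqrt{d\tau}+11\tau.$$

*Proof.* Take the vectors $v_i$ of an optimal point and put $w_i=(v_i-\bar v)/\sqrt{1-\sigma}$. Write $w_i=\sqrt{q_i}\,u_i$ with unit vectors $u_i$. By (12), we have $\bar w=0$, $\operatorname{avg}q_i=1$ and $\lambda:=\mathcal E(w)\le2\tau$.

By (5), the numbers $D_{ij}=\|w_i-w_j\|^2$ satisfy
$$|D_{il}-D_{jl}|\le D_{ij}.\tag{14}$$
Since $\operatorname{avg}_lD_{il}=q_i+1$, averaging over $l$ gives $|q_i-q_j|\le D_{ij}$. Consequently,
$$2|\langle w_i-w_j,w_l\rangle|=|q_i-q_j-D_{il}+D_{jl}|\le2D_{ij}.$$
Thus Lemma 5(2) and Proposition 7 both apply. With $\varepsilon=\lambda/h$, they give $\|\bar u\|\le2\varepsilon$ and
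$$\|\operatorname{avg}u_iu_i^\top\|\le\|\operatorname{avg}w_iw_i^\top\|+\operatorname{avg}|1-q_i|\le4\varepsilon.$$
By (9) and (10),
$$b(u)^2\le\tfrac2\pi\|\bar u\|^2+(1-\tfrac2\pi)\|\operatorname{avg}u_iu_i^\top\|^2\le(16-\tfrac{24}\pi)\varepsilon^2\le9\varepsilon^2.$$
Lemma 5(2) now gives $h\le\frac2\pi\sqrt{d\lambda/2}+5.2\lambda$. The claim follows from $\lambda\le2\tau$. ∎

**Remark 9.** The constant $2/\pi$ is already attained with $O(n^2)$ cutting planes. By [2], $G$ has a reweighted subgraph $H$ with $O(n)$ edges and $L\preceq L_H\preceq2L$. Impose (14) only for $ij\in E(H)$ and $l\in V$, and impose $|\operatorname{avg}_l(D_{il}-D_{jl})|\le D_{ij}$ for $ij\in E$. Lemma 5(2) applies as before. Applying Lemma 4 in $H$ doubles the bound of Proposition 7. This gives $b(u)\le4\varepsilon$, and hence Theorem 8 for the smaller relaxation with $13$ in place of $11$.

## 5 Tightness of the guarantees

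### 5.1 From weighted graphs to simple graphs

Let $\Omega$ be a finite set and $\mu$ a probability vector on $\Omega$ with positive rational entries. Let $P$ be a symmetric probability distribution on $\Omega\times\Omega$. We call $(\mu,P)$ *$\varphi$-expanding* if
$$\operatorname{cut}(f):=\mathbb E_{(a,b)\sim P}\,f(a)(1-f(b))\ge\varphi\,\mathbb E_\mu f$$
for all $f:\Omega\to[0,1]$ with $\mathbb E_\mu f\le\frac12$. We call a symmetric matrix $X$ indexed by $\Omega$ *admissible* if
$$X\ge0,\qquad\operatorname{diag}(X)=e,\qquad X\succeq J/4,\qquad X\mu\le e/2.$$

**Lemma 10.** *Let $(\mu,P)$ be $\varphi$-expanding with $\varphi>0$. Let $X$ be admissible, and put $\psi=\mathbb E_P(1-X_{ab})$. For every $\xi>0$ there is a connected simple graph with*
$$h/d\ge\varphi-\xi,\qquad\delta/d\le\psi+\xi.$$
*If all principal submatrices of $X$ of order at most $r$ lie in $\mathcal C$, the same holds with $\tau_r$ in place of $\delta$.*

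*Proof.* Fix a small $\gamma\in(0,\frac12)$. Let $n$ be large and even, with all $n\mu_a$ integers, and take $n\mu_a$ vertices of type $a$. Join distinct vertices of types $a,b$ independently with probability $pP(a,b)/(\mu_a\mu_b)$. Here $p>0$ is a constant for which all these numbers are at most one.

If $|S|\le n/2$ and $S$ contains a fraction $f(a)$ of type $a$, then $\mathbb E|\partial S|=pn^2\operatorname{cut}(f)\ge\varphi pn|S|$. By Chernoff's bound, $|\partial S|<(1-\gamma)\varphi pn|S|$ has probability at most $\exp(-\gamma^2\varphi pn|S|/2)$. There are at most $n^s$ sets of size $s$, so a union bound applies. Let $\hat X_{ij}$ be the entry of $X$ at the types of $i$ and $j$. With probability tending to one,
$$h\ge(1-\gamma)\varphi pn,\qquad d=(1+o(1))pn,\qquad\sum_{ij\in E}(1-\hat X_{ij})=(\psi+o(1))|E|.$$

Let $\Lambda\ge8$ be a constant and set
$$Y=\frac{(1-\gamma)\hat X+\gamma I}n,\qquad y=\frac en,\qquad\rho=\frac\Lambda n.$$
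We check Proposition 1 for large $n$.

* We have $Y\succeq J/(8n)\succeq yy^\top/\rho$, so $R\succeq0$.
* We have $\operatorname{diag}(Y)=y$, and (1) holds since all entries of $Y$ lie in $[0,1/n]$.
* We have $1/n\le(Ye)_i\le(1-\gamma)/2+\gamma/n\le1/2$. This gives (2), and also (3) because $\rho\to0$ and $k(\rho-y_i)=(\Lambda-1)/2$.
* We have $\langle J,Y\rangle+k\rho\le(1-\gamma)k+\gamma+\Lambda/2\le k+1$, which gives (4).

The objective value is $\frac2n\sum_{ij\in E}(1-(1-\gamma)\hat X_{ij})\le(\psi+\gamma+o(1))d$. This proves the first claim.

For the second, take $\Lambda\ge r$. The cone $\mathcal C$ contains $I$ and is preserved when indices are duplicated. So for $|U|\le r$ we have $Y[U]=\sum_{x\ne0}\alpha_xxx^\top$ with 0/1 vectors $x$ and $\alpha_x\ge0$. Here $\sum\alpha_x\le\operatorname{tr}Y[U]\le\rho$. Giving the remaining weight to $x=0$ proves (6). ∎

### 5.2 The relaxation without cutting planes

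**Theorem 11.** *If $C,C'\ge0$ are constants such that $h\le C\sqrt{d\delta}+C'\delta$ for all graphs, then $C\ge3/\pi$.*

*Proof.* Let $N\ge18$ be a multiple of three. Put $\Omega=\mathbb Z_N$, $T=\{0,N/3,2N/3\}$ and $\gamma=1/N$. Let $\mu$ spread mass $1-\gamma$ uniformly on $T$ and mass $\gamma$ uniformly on $\Omega$. The non-zero values of $P$ are
$$P(a,a\pm1)=\frac1{2(N+45)}\quad(a\in\Omega),\qquad P(a,a)=\frac{15}{N+45}\quad(a\in T).$$

Let $f:\Omega\to[0,1]$ satisfy $\mathbb E_\mu f\le\frac12$. Put $\omega=\max f-\min f$, and let $t$ be the middle one of the three values of $f$ on $T$. These values sum to at most $3/(2(1-\gamma))\le1.6$, so $t\le0.8$. Since $x(1-x')+x'(1-x)\ge|x-x'|$ on $[0,1]^2$, we obtain
$$(N+45)\operatorname{cut}(f)\ge\omega+15t(1-t)\ge\omega+3t.$$
On the other hand,
$$3\mathbb E_\mu f\le(1-\gamma)(3t+\omega)+3\gamma(t+\omega)\le(1+2\gamma)(\omega+3t).$$
So $(\mu,P)$ is $\varphi$-expanding with $\varphi=(3-o(1))/N$.

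The matrix $X_{ab}=\frac12\big(1+\cos\frac{2\pi(a-b)}N\big)$ is admissible, with $X\mu=e/2$ and $\psi\le\pi^2/N^2$. Apply Lemma 10 with $\xi=N^{-3}$ and let $N\to\infty$. The assumed inequality gives $3\le C\pi$. ∎

### 5.3 The relaxation with cutting planes

The construction draws on several known ideas. Graph powers with permuted coordinates appear in [16]. Tensor powers of hypercube vectors come from [10, 5], and clustering to satisfy local constraints comes from [9, 17]. The expansion analysis adapts the proof of the Majority is Stablest theorem [12]. We use two noise levels, so that tensoring costs nothing in the leading constant.

Fix $\theta\in(0,\pi/2)$ and put $\alpha=\cos\theta$. For $\eta\in(0,1)$ and positive integers $B,N$, let $\mu$ be uniform on $\Omega=(\{\pm1\}^N)^B$. A point $x$ consists of blocks $x^1,\dots,x^B$. We sample $(x,x')\sim P$ as follows.

1. Choose $x$ uniformly.
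2. Treat the blocks independently. With probability $\alpha$, obtain $x'^a$ by flipping each bit of $x^a$ independently with probability $\eta/2$. Otherwise choose $x'^a$ uniformly.
3. Permute the blocks of $x'$ uniformly at random.

Then $P$ is symmetric and has uniform marginals.

We need three classical results. Let $\Phi$ be the standard normal distribution function. Let $\Gamma(\nu)$ be the probability that two standard normal variables with correlation $\alpha$ are both at most $\Phi^{-1}(\nu)$. We write $\hat f(A)$ for the Fourier coefficients of a function on the cube.

**Theorem 12** (Bonami; Borell [3]; see [13, Chapters 9 and 11]).

1. *Every real function $f$ on the uniform cube satisfies $\sum_A(1-\eta)^{|A|}\hat f(A)^2\le(\mathbb E|f|^{2-\eta})^{2/(2-\eta)}$.*
2. *If $Z$ is a multilinear polynomial of degree at most $\ell$ in independent uniform signs and standard Gaussians, then $\mathbb EZ^4\le9^\ell(\mathbb EZ^2)^2$.*
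3. *If $g,g'$ are $\alpha$-correlated standard Gaussian vectors and $F$ is measurable with values in $[0,1]$, then $\mathbb E[F(g)F(g')]\le\Gamma(\mathbb EF)$.*

The derivative $\Gamma'(\nu)=2\Phi\big(\sqrt{(1-\alpha)/(1+\alpha)}\,\Phi^{-1}(\nu)\big)$ is increasing and lies in $[0,2]$. Moreover $\Gamma(0)=0$ and $\Gamma(\frac12)=\frac12-\frac\theta{2\pi}$. Hence $\Gamma$ is 2-Lipschitz and
$$\nu-\Gamma(\nu)\ge\nu\,\theta/\pi\qquad(0\le\nu\le\tfrac12).\tag{15}$$

**Proposition 13.** *For every $\eta\in(0,1)$ and $\xi>0$ there is $B$ such that $(\mu,P)$ is $(\theta/\pi-\xi)$-expanding for all $N$.*

*Proof.* Let $f:\Omega\to[0,1]$ have mean $\nu\le\frac12$. Averaging over block permutations is an orthogonal projection that commutes with the noise in step 2. It therefore changes neither $\nu$ nor $\operatorname{cut}(f)$, and we may assume that $f$ is invariant under block permutations. Then $\operatorname{cut}(f)=\nu-\operatorname{St}(f)$, where
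$$\operatorname{St}(f)=\sum_A\alpha^{m(A)}(1-\eta)^{|A|}\hat f(A)^2$$
and $m(A)$ is the number of blocks that $A$ meets.

Put $\nu_0=2^{-(2-\eta)/\eta}$. If $\nu\le\nu_0$, Theorem 12(1) gives $\operatorname{St}(f)\le\nu^{2/(2-\eta)}\le\nu/2$, which suffices since $\theta/\pi<\frac12$. For $\nu>\nu_0$, it is enough by (15) to show
$$\operatorname{St}(f)\le\Gamma(\nu)+\xi\nu_0.\tag{16}$$

The function with Fourier coefficients $(1-\eta)^{|A|/2}\hat f(A)$ is a noisy average of $f$, so it takes values in $[0,1]$. Let $Q$ be its part of degree at most $\ell$. The omitted part has squared $L^2$ norm at most $\zeta=(1-\eta)^\ell$.

For each block and each non-empty subset of its coordinates, introduce an independent standard Gaussian. In each monomial of $Q$, replace the product of the bits from each block that occurs by the corresponding Gaussian. The resulting polynomial $\tilde Q$ satisfies
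$$\mathbb E\tilde Q=\nu,\qquad\mathbb E\tilde Q^2\le1,\qquad\operatorname{St}(f)\le\mathbb E[\tilde Q(g)\tilde Q(g')]+\zeta.\tag{17}$$

We next show that $\tilde Q$ is close to a function with values in $[0,1]$. Let $\Psi(z)=s^3/(1+s)$, where $s=\operatorname{dist}(z,[0,1])$. Then $\Psi$ is twice continuously differentiable and $\Psi''$ is 6-Lipschitz. Since $\Psi(z)\le s^2$, we have $\mathbb E\Psi(Q)\le\zeta$.

Replace the blocks one at a time. Before and after replacing block $a$, the polynomial is $U+Z$ and $U+Z'$, where $U$ collects the terms not involving that block. Given the variables of the other blocks, $Z$ and $Z'$ have mean zero and the same variance, by orthonormality. Symmetry of $f$ gives
$$\mathbb EZ^2=\mathbb EZ'^2=\sum_{A\text{ meets block }a}\hat Q(A)^2\le\ell/B.$$
By Taylor's theorem and Theorem 12(2), this step changes the expectation of $\Psi$ by at most $\mathbb E|Z|^3+\mathbb E|Z'|^3\le2\cdot9^\ell(\ell/B)^{3/2}$. Summing over the blocks,
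$$\mathbb E\Psi(\tilde Q)\le\zeta+2\cdot9^\ell\ell^{3/2}B^{-1/2}.$$

Let $F$ be $\tilde Q$ truncated to $[0,1]$, and put $\varepsilon=\|\tilde Q-F\|_{L^2}$. For every $\kappa>0$ we have $s^2\le\kappa^2+(1+1/\kappa)\Psi(z)$. Choosing $\kappa$ small, then $\ell$ large, then $B$ large makes $\varepsilon$ and $\zeta$ arbitrarily small, uniformly in $N$ and $f$. By (17) and Theorem 12(3),
$$\operatorname{St}(f)\le\Gamma(\mathbb EF)+2\varepsilon+\zeta\le\Gamma(\nu)+4\varepsilon+\zeta.$$
This proves (16). ∎

In the next proposition it is essential that $\eta$ does not depend on $B$.

**Proposition 14.** *Let $r\ge3$ and $\gamma\in(0,\frac14)$. There is $\eta\in(0,1)$ such that, for every $B$ and all sufficiently large $N$, some admissible matrix $X$ has all its principal submatrices of order at most $r$ in $\mathcal C$ and satisfies*
$$\mathbb E_P(1-X_{xx'})\le\frac{1-\alpha}2+3\gamma.$$

*Proof.* For $u,v\in\{\pm1\}^N$, put $c(u,v)=\langle u,v\rangle/N$. Call $x\in\Omega$ *good* if $|c(x^a,x^b)|\le1/(10B)$ for all $a\ne b$. The normalized Gram matrix of the blocks of a good point has largest eigenvalue at most $1.1$. Hence
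$$\sum_bc(u,x^b)^2\le1.1\qquad(u\in\{\pm1\}^N,\ x\text{ good}).\tag{18}$$
For a positive integer $t$, define
$$K_{xx'}=\frac1B\sum_{a,b}c(x^a,x'^b)^{2t}$$
if both points are good, and $K_{xx'}=0$ otherwise. This matrix is DNN, since on good points it is the Gram matrix of the vectors $B^{-1/2}\sum_a(x^a/\sqrt N)^{\otimes2t}$.

*Local approximation.* We claim that, on any set of at most $r$ good points, $K$ is entrywise within
$$\varepsilon_t=\frac1t+1.1\Big(1-\frac1{2r}\Big)^{2t-2}$$
of a matrix $K'\in\mathcal C$ with unit diagonal.

Form a graph whose nodes are the pairs $(x,a)$, with $x$ in the set and $1\le a\le B$. Link two nodes if their blocks satisfy $|c|\ge1-1/(2r)$. No component contains two nodes of the same point. Otherwise, take a shortest path among all paths joining two nodes of a common point. All its nodes except the last belong to different points, so it has at most $r$ links. The function $1-|c|$ satisfies the triangle inequality, being twice the normalized Hamming distance up to sign. So the ends of the path have $|c|\ge\frac12$, contradicting goodness.

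Draw $2t$ independent uniform pairs $(j,j')\in\{1,\dots,N\}^2$, and label each block $u$ by the $2t$ products $u_ju_{j'}$. Two blocks with correlation $c$ receive the same label with probability $((1+c^2)/2)^{2t}$. Split each component into classes by label. Each class defines a 0/1 vector $z$ that records which points occur in it. Put
$$K'=\frac1B\,\mathbb E\sum_{\text{classes}}zz^\top.$$
Then $K'\in\mathcal C$, and $K'$ has unit diagonal.

To compare $K_{xx'}$ and $K'_{xx'}$, fix a node $(x,a)$. At most one node $(x',b)$ lies in its component. For this node, writing $s=(1-c^2)/2$, we have
$$0\le\Big(\frac{1+c^2}2\Big)^{2t}-c^{2t}=(1-s)^{2t}-(1-2s)^t\le ts^2(1-s)^{2t-2}\le\frac1t.$$
The other nodes of $x'$ are not linked to $(x,a)$. By (18), their terms $c^{2t}$ sum to at most $1.1(1-1/(2r))^{2t-2}$. Averaging over $a$ proves the claim. Points that are not good can be included by adding zero rows and columns to $K'$.

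*Choice of parameters.* The matrix $J+I$ equals $4\,\mathbb Ezz^\top$ for a uniform 0/1 vector $z$. It is thus a positive combination of all generators of $\mathcal C$. These span the symmetric matrices, so $J+I$ lies in the interior of $\mathcal C$. We can therefore choose $t$, depending only on $r$ and $\gamma$, such that $\varepsilon_t\le\gamma$ and every symmetric matrix of order at most $r$ that is entrywise within $\varepsilon_t$ of $\gamma(J+I)$ lies in $\mathcal C$. Then choose $\eta$ with $(1-\eta)^{2t}\ge1-\gamma$.

*The matrix $X$.* Let
$$X=(\tfrac12-\gamma)(J+K)+D,$$
where the diagonal matrix $D$ makes $\operatorname{diag}(X)=e$. Since $K_{xx}\le1+\gamma$, we have $\gamma\le D_{xx}\le1$. So $X\ge0$ and $X\succeq J/4$. For uniform $v$ we have $\mathbb Ec(u,v)^{2t}\le1/N$. Hence each row average of $X$ is at most $\frac12-\gamma+B/N+1/|\Omega|$, and $X$ is admissible for large $N$.

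On any set of at most $r$ points,
$$X=(\tfrac12-2\gamma)J+(\tfrac12-\gamma)K'+(D-\gamma I)+\big[\gamma(J+I)+(\tfrac12-\gamma)(K-K')\big],$$
and all four summands lie in $\mathcal C$.

*The objective value.* The matrix $K$ is invariant under permuting the blocks of either point, so we may ignore step 3. The quantity $\frac1B\sum_ac(x^a,x'^a)^{2t}$ lies in $[0,1]$. By Jensen's inequality, its expectation is at least $\alpha(1-\eta)^{2t}\ge\alpha-\gamma$. It is at most $K_{xx'}$ when both points are good, which has probability at least $1-\gamma$ for large $N$. Thus $\mathbb E_PK_{xx'}\ge\alpha-2\gamma$, and
$$\mathbb E_PX_{xx'}\ge(\tfrac12-\gamma)(1+\alpha-2\gamma)\ge\frac{1+\alpha}2-3\gamma.\qquad∎$$

**Theorem 15.** *For every $r\ge3$, $\theta\in(0,\pi/2)$ and $\xi>0$ there is a connected simple graph with*
$$\frac hd\ge\frac\theta\pi-\xi,\qquad\frac{\tau_r}d\le\frac{1-\cos\theta}2+\xi.$$
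*Consequently, $2/\pi$ is the smallest constant $C$ for which an inequality $h\le C\sqrt{d\tau_r}+C'\tau_r$ holds for all graphs with some constant $C'$. The same is true for $\tau$.*

*Proof.* We may assume $\xi<\theta/\pi$. Choose $\eta$ by Proposition 14 with $\gamma=\xi/6$. Then choose $B$ by Proposition 13 with error $\xi/2$, and finally take $N$ large. Lemma 10 with error $\xi/2$ gives the graph.

Now take $\xi=\theta^3$ and let $\theta\to0$. Then $h/d\ge(1-o(1))\theta/\pi$ and $\tau/d\le\tau_r/d\le(1+o(1))\theta^2/4$. This forces $C\ge2/\pi$. Theorem 8 and $\tau\le\tau_r$ show that $C=2/\pi$ is attained. ∎

## 6 Conclusion

The three relaxations studied in [8] have different worst-case strengths. For a bound $\nu$, consider the best constant $C$ in an inequality $h\le C\sqrt{d\nu}+O(\nu)$ valid for all graphs.

| Relaxation | Best constant $C$ |
|---|---|
| Basic DNN relaxation | no finite constant |
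| (DNN-P) | between $3/\pi$ and $5/4$ |
| (DNN-P) with triangle inequalities | exactly $2/\pi$ |
| (DNN-P) with (6), for any fixed $r\ge3$ | exactly $2/\pi$ |

We have not determined the exact constant for (DNN-P) without cutting planes, and we have not optimized the additive terms. Any relaxation with a constant below $2/\pi$ needs constraints beyond the boolean quadric inequalities of bounded support.
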